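\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}

\title{\textbf{First-Come-First-Served in Matching Markets\\ with Heterogeneous Agents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regular single queue of identical agents, first-come-first-served (FCFS) with no information is optimal because waiting is good news. We prove that waiting is good news in steady-state Markovian markets with any finite numbers of agent types and goods, provided that capacities have diminishing returns and entry is regular. The result covers every compatibility graph, with type-specific cutoffs, eligibility delays and time limits: the rate at which an uninformed agent expects to receive \emph{each} good never falls as he waits. With linear waiting costs, no agent then gains by quitting midway, even after misreporting his type. For Poisson markets with finitely many private types and generic arrival rates scaled by $n$, we obtain exactly incentive compatible FCFS mechanisms, with delays and time limits, that are within $O(\log n/n)$ of optimal for any linear objective. In balanced, pooled markets whose agents differ only in compatibility, FCFS with a time limit attains the leading term of the optimal loss, including its constant. With one good in excess supply, FCFS is the only work-conserving rule that serves everyone and under which all who are willing to join are willing to stay.

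\medskip\noindent\textbf{JEL Classification Numbers}: C78, D47, D82, D83
\end{abstract}

\section{Introduction}

Most waiting lists allocate several kinds of goods to several kinds of people. A kidney suits some patients and not others. Housing applicants differ in the sites they would accept and in how long they can afford to wait. A caller needs an operator with the right skill. People on such lists seldom know where they stand, and they are free to give up.

Che and Tercieux (2023) identified what this freedom means for design. An uninformed agent learns from the time he has already spent, and the priority rule determines what he learns. In a single queue of identical agents, and under a regularity condition, they show that under FCFS the news is always good. Whoever is willing to join is therefore willing to stay, and FCFS with a cutoff and no information is optimal. They leave heterogeneous preferences open, expecting FCFS to remain useful at least among agents of the same type.

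Our question is whether their insight survives when different types compete for overlapping sets of goods. There is reason for doubt. An agent now has a position in the line for every good he can use. Each position depends on rivals who may be taken away by other goods, and hence on the rivals of those rivals. A long wait suggests that some part of this network is congested, and congestion persists. The one-queue argument, which follows likelihood ratios between adjacent positions, has no evident counterpart.

The insight does survive, across types as well as within them. We give each good its own FCFS line. The designer may cap the number of waiting agents of each type, delay a type's entry into any line, and dismiss agents after a type-specific time limit. There are four results.

First, \emph{waiting is good news about every good} (Theorem~\ref{thm:main}). If capacities have diminishing returns and entry is regular, then in steady state the rate at which an uninformed agent receives each good is nondecreasing in the time he has waited. The conditions hold for all compatibility graphs and all Poisson rates that admit a steady state. With one type and one good they are exactly those of Che and Tercieux. Because the conclusion holds good by good, an agent with any nonnegative values and a linear waiting cost does best either to stay out or to stay until the end. Static incentive constraints therefore imply all dynamic ones, including those against misreporting and then quitting. The monotonicity also holds in bipartite markets where both sides wait (Proposition~\ref{prop:two}).

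Second, \emph{FCFS is nearly optimal under private information} (Theorem~\ref{thm:opt}). Take finitely many private types with arbitrary nonnegative values and linear waiting costs, any linear objective, and Poisson rates scaled by $n$. For generic rates and large $n$, an exactly incentive compatible FCFS mechanism comes within $O(\log n/n)$ of a frictionless upper bound on all mechanisms. In some markets no mechanism approaches that bound faster. The FCFS mechanism uses delays, so it may discard a good while an ineligible agent waits.

Third, \emph{FCFS attains the optimal constant} in balanced, pooled markets whose agents differ only in their privately known compatibilities (Theorem~\ref{thm:sharp}). No delays are needed. To leading order, FCFS with one time limit loses no more than the best mechanism would if every good suited every agent.

Fourth, \emph{FCFS is necessary} in the following sense (Theorem~\ref{thm:nec}). Suppose that several types share one good in excess supply. Among all work-conserving rules that serve everyone, however they use types and history, only FCFS ensures that those willing to join are willing to stay.

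The first and fourth results are exact. The second and third concern large markets, and we do not claim that FCFS is exactly optimal in a fixed heterogeneous market.

The proof of the first result rests on a change of viewpoint. We fill the vacant places on each list with fictitious agents of negative age, and measure all ages relative to the agent whose belief we study. His belief then has a log-supermodular density, in which his own age only moves boundaries, and moves them all in the same direction. A correlation inequality orders his beliefs over time. The argument also explains the regularity condition of Che and Tercieux: it says that the log-density is concave at the point where a fictitious agent becomes real.

\smallskip
\textbf{Related Literature.}
The closest paper is Che and Tercieux (2023), surveyed in Che (2026). Theorem~\ref{thm:main} extends the incentive conclusion of their Lemma~2 and Theorem~3. Theorem~\ref{thm:nec} complements their necessity result, which concerns rules based on queue length and position. That an increasing hazard rate rules out abandonment in a single queue goes back to Hassin and Haviv (1995) and Mandelbaum and Shimkin (2000).

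FCFS matching systems have product-form steady states; see Berezner, Kriel and Krzesinski (1995), Adan and Weiss (2012), Moyal, Bu\v{s}i\'c and Mairesse (2021) and, with exogenous reneging, Castro, Nazerzadeh and Yan (2020). Lemma~\ref{lem:pf} adapts their partial-balance idea to ages, delays and time limits. Gardner and Righter (2020) survey this work and derive waiting-time distributions for fully flexible types and for nested graphs. We know of no earlier monotone hazard theorem for general graphs. Af\`eche, Caldentey and Gupta (2022) and Hillas, Caldentey and Gupta (2023) study FCFS menus in heavy traffic, and Yan et al.\ (2020) study the incentive to conceal flexibility. Ding, McCormick and Nagarajan (2021) analyze scores based on waiting time in a fluid model. Deliberate delay as a screening device is due to Af\`eche (2013).

In market design, Leshno (2022) and Ashlagi, Leshno, Qian and Saberi (2022) study stochastic waiting lists with private preferences, in which agents observe the queues. Arnosti and Shi (2020) and Ashlagi, Monachou and Nikzad (2021) work with a continuum of agents. The inference problem studied here arises only when queues are both random and hidden.

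\section{Model and Preliminaries}

Time is continuous. There is a finite set $I$ of \emph{lists} and a finite set $J$ of \emph{goods}. Each waiting agent is on one list, and his \emph{age} is the time since he joined it. A vector $k\in\mathbb Z_+^I$ counts agents by list, and $e_i$ is the $i$th unit vector.

\paragraph{Agents' payoffs.}
An agent values good $j$ at $v_j\ge0$ and bears a cost $C>0$ per unit of time spent waiting. He leaves when he receives a good, is dismissed, or quits. He cannot return, his outside option is zero, and there are no transfers.

\paragraph{Primitive process.}
Agents enter list $i$ at a bounded rate $\lambda_i(k_i)$, where $\lambda_i(0)>0$ and a rate that reaches zero stays at zero. These rates are net of admission control, so they incorporate any cutoff on a list. A group of agents with count vector $k$ can receive good $j$ at total rate $\mu_j(k)$. The capacity $\mu_j$ is bounded and nondecreasing, with $\mu_j(0)=0$. Write $\Delta_i\mu_j(k)=\mu_j(k+e_i)-\mu_j(k)$.

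\paragraph{FCFS rules.}
An \emph{FCFS rule} specifies delays $d_{ij}\in[0,\infty)$ and time limits $T_i\in(0,\infty]$. An agent on list $i$ joins the back of the line for good $j$ at age $d_{ij}$. When those ahead of him in that line have count vector $k$, he receives the good at rate $\Delta_i\mu_j(k)$. He leaves all lines on receiving a good or on reaching age $T_i$. The rule is \emph{plain} if all delays are zero. An agent is told only that he has been admitted and, eventually, that he has been served or dismissed.

\begin{definition}
The primitive process is \emph{regular}, given the delays, if
\begin{itemize}
\item[(R1)] $\Delta_i\mu_j(k)$ is nonincreasing in $k$, for all $i$ and $j$;
\item[(R2)] $\lambda_i(k_i+1)-\lambda_i(k_i)\le\sum_{j:\,d_{ij}=0}\Delta_i\mu_j(k)$, for all $i$ and all $k\neq0$.
\end{itemize}
\end{definition}

Condition (R2) holds whenever entry rates are nonincreasing. It is preserved when a cutoff is imposed, with or without rationing at the last place.

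\paragraph{Steady state.}
A state $a$ records the ages $a_{i1}>\dots>a_{ik_i}$ on each list. Densities are taken with respect to Lebesgue measure, with unit mass on the empty state. Let $a\oplus(i,t)$ be the state $a$ with an additional agent of age $t$ on list $i$. Let $k^j(a,s)$ count, by list, the agents with $a_{i\ell}-d_{ij}>s$. The additional agent receives good $j$ at rate
\[
q_{ij}(t;a)=\1\{t>d_{ij}\}\,\Delta_i\mu_j\big(k^j(a,t-d_{ij})\big).
\]
Define
\[
H(a)=\sum_{j}\int_0^\infty\mu_j\big(k^j(a,s)\big)\,ds,\qquad
\Psi(k)=\prod_i\prod_{r<k_i}\lambda_i(r),\qquad
Z=\int\Psi(k)e^{-H(a)}\,da,
\]
where $k$ is the count vector of $a$. The rule is \emph{stable} if $Z<\infty$. This is automatic when all time limits are finite.

\begin{lemma}\label{lem:pf}
If the rule is stable and nobody quits, the unique steady state has density $\pi(a)=\Psi(k)e^{-H(a)}/Z$.
\end{lemma}

\paragraph{Incentives.}
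An agent who has waited for time $t$ on list $i$ holds a belief about the others with density proportional to $\pi(a\oplus(i,t))$. He therefore expects to receive good $j$ at rate
\begin{equation}\label{eq:h}
h_{ij}(t)=\frac{\int q_{ij}(t;a)\,\pi(a\oplus(i,t))\,da}{\int\pi(a\oplus(i,t))\,da}.
\end{equation}
Let $S_i(t)$ be the probability that an entrant who never quits is still waiting at age $t$. If he plans to quit at age $s\in[0,T_i]$, his payoff is
\begin{equation}\label{eq:U}
U_i(s)=\int_0^sS_i(t)\Big[\sum_jv_jh_{ij}(t)-C\Big]dt.
\end{equation}

\section{Scope of Applications}

Each of the following capacities satisfies (R1).

\smallskip
\textsf{$\bullet$ One queue.} With one list, one good and no delay, (R1) says that $\mu(k)$ is concave. Condition (R2) says that $\lambda(k)-\lambda(k-1)\le\mu(k)-\mu(k-1)$ for $k\ge2$. This is the regular process of Che and Tercieux.

\smallskip
\textsf{$\bullet$ Compatibility graphs.} Units of good $j$ arrive at rate $\mu_j$ and can go to list $i$ if $i\sim j$. Then $\mu_j(k)=\mu_j\1\{k_i>0\text{ for some }i\sim j\}$. Plain FCFS gives each unit to the compatible agent who has waited longest. With delays, it goes to the compatible agent with the highest positive score $\text{age}-d_{ij}$, as in a points system.

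\smallskip
\textsf{$\bullet$ Easy- and hard-to-match agents.} Each unit of good $j$ suits each agent on list $i$ independently with probability $\theta_{ij}$. Then $\mu_j(k)=\mu_j[1-\prod_i(1-\theta_{ij})^{k_i}]$.

\smallskip
\textsf{$\bullet$ Overlapping server pools.} Pool $j$ has $c_j$ servers, and a request is sent to all suitable pools until one completes it. Then $\mu_j(k)=\mu_j\min\{c_j,\sum_{i\sim j}k_i\}$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Suppose that the primitive process is regular and the FCFS rule is stable. Then $h_{ij}$ is nondecreasing on $(0,T_i)$ for every list $i$ and every good $j$.
\end{theorem}

We first draw out the consequences for incentives and then turn to optimality. Proofs are in the Appendix.

\subsection{Incentives to Stay}

By Theorem~\ref{thm:main}, the bracket in \eqref{eq:U} is nondecreasing. So $U_i$ weakly falls and then weakly rises, which gives the following.

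\begin{corollary}\label{cor:ic}
Under the assumptions of Theorem~\ref{thm:main}, for every list $i$, all values $v\ge0$ and every cost $C>0$,
\[
\max_{s\in[0,T_i]}U_i(s)=\max\{0,U_i(T_i)\}.
\]
In particular, if $U_i(T_i)\ge0$, the agent is willing to continue at every age.
\end{corollary}

An increasing hazard rate for the total waiting time would not be enough here. Service could become more likely while shifting toward goods that the agent does not want. Theorem~\ref{thm:main} excludes this, so the corollary applies also to agents for whom the list was not intended.

To see why the theorem holds, consider what another hour of waiting tells an agent. He may well conclude that his rivals are older than he had thought. But priority depends only on differences in age, and he too is an hour older. Under regularity, his belief about the ages of all rivals shifts up by at most one hour, in the multivariate stochastic order. His standing therefore improves in every line at once.

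The same reasoning applies when the goods are themselves agents who wait. In a \emph{two-sided market}, finitely many types form a bipartite compatibility graph and arrive at Poisson rates. A newcomer is matched with the compatible agent who has waited longest. If there is none, a newcomer of type $i$ waits for at most $T_i<\infty$.

\begin{proposition}\label{prop:two}
In the steady state of a two-sided market, the rate at which a waiting, uninformed agent is matched with each type of partner is nondecreasing in his age.
\end{proposition}

\subsection{Near Optimality with Private Types}

In a \emph{Poisson market} of size $n$, agents of type $i\in I$ arrive at rate $n\lambda_i>0$ and units of good $j\in J$ arrive at rate $n\mu_j>0$, all independently. A unit must be assigned on arrival or discarded. Types are private. Type $i$ has cost $C_i>0$ and values $v_{ij}\ge0$, not all zero. Any unit may be handed to any waiting agent; an unsuitable one has value zero.

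A \emph{mechanism} may collect reports, send messages, reject or dismiss agents, and assign or discard units, as any random function of the history. We consider equilibria with a steady state. The \emph{outcome} is $(x,\tau)$, where $nx_{ij}$ is the rate at which type $i$ receives good $j$, and $\tau_i$ is the expected time that an arriving type-$i$ agent spends waiting. The objective is any linear function
\[
W(x,\tau)=\sum_{i,j}r_{ij}x_{ij}-\sum_i\gamma_i\lambda_i\tau_i .
\]
This includes all weighted sums of the provider's profit and the types' payoffs. Let $W_n^*$ be its supremum over mechanisms and equilibria.

Write $x_{i0}=\lambda_i-\sum_jx_{ij}$ for unserved agents and $x_{0j}=\mu_j-\sum_ix_{ij}$ for discarded units. All types see the same distribution of states on arrival (Wolff, 1982). Each can stay out or copy the strategy of another. Hence every equilibrium outcome satisfies
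\begin{gather}
x_{ij},\ x_{i0},\ x_{0j},\ \tau_i\ \ge0,\tag{$F$}\label{F}\\
\sum_jv_{ij}\frac{x_{ij}}{\lambda_i}-C_i\tau_i\ \ge\ \max\Big\{0,\ \sum_jv_{ij}\frac{x_{mj}}{\lambda_m}-C_i\tau_m\Big\}\quad\text{for all }i,m.\tag{$IC$}\label{IC}
\end{gather}
Let $[P']$ be the linear program that maximizes $W$ subject to \eqref{F} and \eqref{IC}. Its feasible set is compact, and its value $\bar W$ is at least $W^*_n$. It ignores both the randomness of arrivals and the freedom to quit.

An \emph{FCFS mechanism} has one list per type, places every agent on the list that he reports, and makes each list eligible for a set of goods. It then runs an FCFS rule on this eligibility graph, with finite time limits and no information. The mechanism is \emph{dynamically incentive compatible} if reporting truthfully and never quitting is optimal among all combinations of a report and a quitting time. By Corollary~\ref{cor:ic}, this is so \emph{if and only if} its outcome satisfies \eqref{IC}.

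It remains to see which outcomes these mechanisms produce. Call $x$ \emph{interior} if all $x_{ij}$, $x_{i0}$ and $x_{0j}$ are positive, and let $\omega(x)=\min_jx_{0j}$. Write $\lambda(I')$ and $\mu(J')$ for total rates over subsets. The market is \emph{generic} if $\lambda(I')\neq\mu(J')$ whenever $I'\subseteq I$ and $J'\subseteq J$ are not both empty. This condition is in the spirit of the general position assumption of Kerimov, Ashlagi and Gurvich (2024).

\begin{proposition}\label{prop:impl}
There is a constant $M$, depending only on $(\lambda,\mu)$, with the following properties.
\begin{itemize}
\item[(a)] If $x$ is interior and $n\tau_i\ge M(1+1/\omega(x))$ for all $i$, then some FCFS mechanism has outcome exactly $(x,\tau)$ when agents comply. In a generic market it suffices that $n\tau_i\ge M\log(2+1/\omega(x))$.
\item[(b)] The outcome of any mechanism satisfies $1+n\sum_i\lambda_i\tau_i\ge M^{-1}\log(2+1/\omega(x))$.
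\end{itemize}
\end{proposition}

In a generic market, then, FCFS delivers every interior allocation with the shortest mean queue possible, up to constants that do not depend on the allocation.

\begin{theorem}\label{thm:opt}
Fix a Poisson market and a linear objective. There is a constant $M$ such that, for all large $n$, some dynamically incentive compatible FCFS mechanism has value at least $\bar W-\varepsilon_n\ge W_n^*-\varepsilon_n$, where
\begin{itemize}
\item[(i)] $\varepsilon_n=M/\sqrt n$ in every market;
\item[(ii)] $\varepsilon_n=M\log n/n$ if the market is generic;
\item[(iii)] $\varepsilon_n=e^{-n/M}$ if the market is generic and $[P']$ has a solution with all $\tau_i>0$.
\end{itemize}
There are markets in which $\bar W-W_n^*$ has the order in (i), and generic markets in which it has the order in (ii).
\end{theorem}

\subsection{The Optimal Constant in Balanced Markets}

Now give agents the preferences of Che and Tercieux, but let them differ in the goods that they can use. Thus $C_i=C$, and $v_{ij}=V$ if $i\sim j$ and $v_{ij}=0$ otherwise. The provider earns $R>0$ per compatible match. With weight $\alpha\in[0,1]$ on the agents,
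\[
W=B\sum_{i\sim j}x_{ij}-\alpha C\sum_i\lambda_i\tau_i,\qquad B=(1-\alpha)R+\alpha V .
\]
Let $J(I')$ be the set of goods compatible with some type in $I'$. The market is \emph{balanced} if $\lambda(I)=\mu(J)$, and we write $\bar\lambda=\lambda(I)$. It is \emph{pooled} if $J(I)=J$ and $\mu(J(I'))>\lambda(I')$ for every nonempty $I'\subsetneq I$. This is the usual complete resource pooling condition.

\begin{theorem}\label{thm:sharp}
In a balanced, pooled market with these preferences and private types,
\[
W_n^*=\begin{cases}
B\bar\lambda-\sqrt{2\alpha BC\bar\lambda/n}+O(1/n)&\text{if }\alpha>0,\\[3pt]
R\bar\lambda-RC/(2Vn)+O(1/n^2)&\text{if }\alpha=0.
\end{cases}
\]
For large $n$, plain FCFS on the compatibility graph with a suitable common time limit is dynamically incentive compatible, and its value has the same expansion.
\end{theorem}

The graph does not appear in the leading terms. When $\alpha=0$, the time limit is close to $2V/C$ and waits are close to uniform on $[0,2V/C]$. About half of the agents thus wait longer than the good is worth, and each type's payoff from joining is close to zero. Theorem~\ref{thm:main} guarantees that they all stay.

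\section{Necessity of FCFS}

A designer who wants to favor one type would ordinarily give it priority over the others. The next result shows that this has a cost in dynamic incentives.

Let there be one good, arriving at rate $\mu$, and lists with Poisson entry at total rate $\bar\lambda<\mu$. Consider steady-state rules that serve everyone and are \emph{work conserving}, meaning that they never discard a unit while someone waits. The choice of recipient may depend on lists, ages, the whole history and chance. Let $X_i$ be the wait on list $i$. Call the rule \emph{quit-proof} if, for every $i$ and all $V,C>0$ with $V\ge C\,\E X_i$, an uninformed agent is willing to continue at every age.

\begin{theorem}\label{thm:nec}
In this setting, a rule is quit-proof if and only if it almost surely serves all agents in order of arrival, regardless of their lists.
\end{theorem}

An agent who finds the system empty is served quickly under any work-conserving rule. If his list has a longer mean wait than the average, missing this early chance is bad news. So all lists must have the same mean wait. Given that mean, FCFS already produces the most dispersed waits that are compatible with staying, and any overtaking adds dispersion.

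In particular, take one list, $\alpha=0$ and $V/C=1/(\mu-\bar\lambda)$. FCFS retains everyone and is therefore optimal. Any other work-conserving rule fails to retain everyone under any information policy, since an agent can ignore what he is told. One environment thus excludes all such rules, including history-dependent ones.

\section{Concluding Remarks}

\indent\textbf{Time preferences.} The argument for Corollary~\ref{cor:ic} uses only the sign pattern of the integrand in \eqref{eq:U}. It is unchanged if the integrand is multiplied by a discount factor, or if the flow cost falls with age. Rising flow costs are not covered, and the optimality results use linear costs.

\smallskip
\textbf{Shared cutoffs.} Entry to a list may depend on the length of that list only. A cap on the total length of several lists makes them substitutes, and our proof does not apply.

\smallskip
\textbf{Exact optimality.} In a fixed market, a designer may gain by holding flexible agents in reserve or by dismissing some agents when others arrive. Theorems~\ref{thm:opt} and~\ref{thm:sharp} bound these gains in large markets. The exactly optimal mechanism remains unknown.

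\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adan, I., and G. Weiss (2012): ``Exact FCFS Matching Rates for Two Infinite Multitype Sequences,'' \emph{Operations Research}, 60.

Af\`eche, P. (2013): ``Incentive-Compatible Revenue Management in Queueing Systems: Optimal Strategic Delay,'' \emph{Manufacturing \& Service Operations Management}, 15.

Af\`eche, P., R. Caldentey, and V. Gupta (2022): ``On the Optimal Design of a Bipartite Matching Queueing System,'' \emph{Operations Research}, 70.

Arnosti, N., and P. Shi (2020): ``Design of Lotteries and Wait-Lists for Affordable Housing Allocation,'' \emph{Management Science}, 66.

Ashlagi, I., J. Leshno, P. Qian, and A. Saberi (2022): ``Price Discovery in Waiting Lists,'' working paper.

Ashlagi, I., F. Monachou, and A. Nikzad (2021): ``Optimal Dynamic Allocation: Simplicity through Information Design,'' \emph{ACM Conference on Economics and Computation}.

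Berezner, S., C. Kriel, and A. Krzesinski (1995): ``Quasi-Reversible Multiclass Queues with Order Independent Departure Rates,'' \emph{Queueing Systems}, 19.

Castro, F., H. Nazerzadeh, and C. Yan (2020): ``Matching Queues with Reneging: A Product Form Solution,'' arXiv:2005.10728.

Che, Y.-K. (2026): ``Dynamic Market Design,'' arXiv:2601.00155.

Che, Y.-K., and O. Tercieux (2023): ``Optimal Queue Design,'' arXiv:2307.07746.

Ding, Y., S. T. McCormick, and M. Nagarajan (2021): ``A Fluid Model for One-Sided Bipartite Matching Queues with Match-Dependent Rewards,'' \emph{Operations Research}, 69.

Gardner, K., and R. Righter (2020): ``Product Forms for FCFS Queueing Models with Arbitrary Server-Job Compatibilities: An Overview,'' arXiv:2006.05979.

Hillas, L. A., R. Caldentey, and V. Gupta (2023): ``Heavy Traffic Analysis of Multi-Class Bipartite Queueing Systems Under FCFS,'' arXiv:2303.17588.

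Hassin, R., and M. Haviv (1995): ``Equilibrium Strategies for Queues with Impatient Customers,'' \emph{Operations Research Letters}, 17.

Holley, R. (1974): ``Remarks on the FKG Inequalities,'' \emph{Communications in Mathematical Physics}, 36.

Jiang, L., and J. Walrand (2010): ``A Distributed CSMA Algorithm for Throughput and Utility Maximization in Wireless Networks,'' \emph{IEEE/ACM Transactions on Networking}, 18.

Karlin, S., and Y. Rinott (1980): ``Classes of Orderings of Measures and Related Correlation Inequalities. I,'' \emph{Journal of Multivariate Analysis}, 10.

Kerimov, S., I. Ashlagi, and I. Gurvich (2024): ``Dynamic Matching: Characterizing and Achieving Constant Regret,'' \emph{Management Science}, 70.

Kingman, J. F. C. (1962): ``The Effect of Queue Discipline on Waiting Time Variance,'' \emph{Proceedings of the Cambridge Philosophical Society}, 58.

Leshno, J. (2022): ``Dynamic Matching in Overloaded Waiting Lists,'' \emph{American Economic Review}, 112.

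Mandelbaum, A., and N. Shimkin (2000): ``A Model for Rational Abandonments from Invisible Queues,'' \emph{Queueing Systems}, 36.

Moyal, P., A. Bu\v{s}i\'c, and J. Mairesse (2021): ``A Product Form for the General Stochastic Matching Model,'' \emph{Journal of Applied Probability}, 58.

Murota, K. (2003): \emph{Discrete Convex Analysis}, SIAM.

Preston, C. (1974): ``A Generalization of the FKG Inequalities,'' \emph{Communications in Mathematical Physics}, 36.

Wolff, R. (1982): ``Poisson Arrivals See Time Averages,'' \emph{Operations Research}, 30.

Yan, C., F. Castro, P. Frazier, H. Ma, and H. Nazerzadeh (2020): ``Matching Queues, Flexibility and Incentives,'' arXiv:2006.08863.

\endgroup

\appendix
\section*{Appendix}

\section{Proofs of Lemma~\ref{lem:pf}, Theorem~\ref{thm:main} and Proposition~\ref{prop:two}}

\subsection{Proof of Lemma~\ref{lem:pf}}

We use only that the entry rate to list $i$ is bounded and equals $\lambda_i(k)=\Psi(k+e_i)/\Psi(k)$, for a weight $\Psi$ whose support is closed under removing agents.

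Put $q_i=\sum_jq_{ij}$. Let $a+s$ be the state with all ages raised by $s$. The total service rate is $\bar q(a)=\sum_j\mu_j(k^j(a,0))$, because the rates in each line telescope. The definition of $H$ gives
\begin{equation}\label{eq:dH}
H(a\oplus(i,t))-H(a)=\int_0^tq_i(u;a)\,du,\qquad H(a+s)-H(a)=\int_0^s\bar q(a+u)\,du .
\end{equation}
The first identity yields the boundary condition for entry,
\begin{equation}\label{eq:bd}
\pi(a\oplus(i,0))=\lambda_i(k)\pi(a).
\end{equation}
It also shows that $\pi(a\oplus(i,t))\,q_i(t;a)=-\partial_t\pi(a\oplus(i,t))$. So the flow into $a$ from services and dismissals on list $i$ is
\[
\int_0^{T_i}\pi(a\oplus(i,t))\,q_i(t;a)\,dt+\pi(a\oplus(i,T_i))=\lambda_i(k)\pi(a).
\]
If $T_i=\infty$, the second term is read as zero. This is correct for almost every $a$, since $t\mapsto\pi(a\oplus(i,t))$ is nonincreasing and integrable. By the second identity in \eqref{eq:dH},
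\[
\frac{d}{ds}\pi(a+s)=-\bar q\,\pi=(\text{total flow into }a+s)-\Big(\bar q+\sum_i\lambda_i(k)\Big)\pi ,
\]
with $\bar q$ and $\pi$ evaluated at $a+s$. Together with \eqref{eq:bd}, this is the stationary forward equation.

Integrating along the aging flow shows that the constant path $\pi$ solves the last-jump integral equation of the process started from $\pi$. The law of that process is the minimal nonnegative solution, so at each date it is at most $\pi$. Rates are bounded, so the law has mass one and equals $\pi$.

For uniqueness, note that stability forces $\sum_j\mu_j(e_i)>0$ whenever $T_i=\infty$. The empty state can therefore be reached from every state. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following inequality of Holley (1974) and Preston (1974); see also Karlin and Rinott (1980, Theorem~2.2). The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

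\begin{fact}
Let $f$ and $f'$ be probability densities on $\R^N$ with $f(z\vee z')f'(z\wedge z')\ge f(z)f'(z')$ for all $z,z'$. Then $\int\phi f\le\int\phi f'$ for every bounded, measurable, nonincreasing $\phi$.
\end{fact}

Fix a \emph{tagged} agent of age $t$ on list $i$. For each list $m$, put $\beta_m(r)=\lambda_m(r+\1\{m=i\})$. By Lemma~\ref{lem:pf}, his belief about the others has density proportional to
\begin{equation}\label{eq:belief}
e^{-H(a\oplus(i,t))}\prod_m\prod_{r<k_m}\beta_m(r).
\end{equation}
Let $L_m$ be the first $r$ with $\beta_m(r)=0$. Until Step 5, assume that every $L_m$ is finite.

\medskip\noindent\textbf{Step 1: Negative ages.}
Introduce \emph{places} $\nu=(m,\ell)$ with $1\le\ell\le L_m$. Let $\mathcal C$ be the cone of real vectors $y$ with $y_{m1}\ge\dots\ge y_{mL_m}$ for each $m$. It is convex and closed under $\vee$ and $\wedge$. Let $y^+$ be the state formed by the positive coordinates of $y$. Put $c_{m\ell}=\beta_m(\ell)-\beta_m(\ell-1)$ and
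\[
F(y,t)=H(y^+\oplus(i,t))+\sum_\nu c_\nu\min\{y_\nu,0\}.
\]
Give $y$ the density proportional to $e^{-F(y,t)}$ on $\{y\in\mathcal C:y_{m\ell}\le T_m\}$. We claim that $y^+$ has density proportional to \eqref{eq:belief}.

Suppose that list $m$ has exactly $k_m$ positive coordinates. Write the others as $y_{m\ell}=-\sum_{r=k_m}^{\ell-1}\xi_r$, with gaps $\xi_r\ge0$. Since $\beta_m(L_m)=0$,
\[
\sum_{\ell>k_m}c_{m\ell}\,y_{m\ell}=\sum_{r=k_m}^{L_m-1}\beta_m(r)\,\xi_r .
\]
Integrating out the gaps gives the factor $\prod_{r=k_m}^{L_m-1}\beta_m(r)^{-1}$. This is a constant multiple of $\prod_{r<k_m}\beta_m(r)$, which proves the claim.

\medskip\noindent\textbf{Step 2: Relative ages.}
Put $z_\nu=y_\nu-t$, and give the tagged agent coordinate $0$. Let $G(z,t)=F(y,t)$. The density of $z$ is
\[
f_t(z)\propto e^{-G(z,t)}\,\1\{z\in\mathcal C,\ z_{m\ell}\le T_m-t\text{ for all }m,\ell\}.
\]
For a place $\nu=(m,\ell)$, let $b^{\nu j}(z)$ count by list those other places, and the tagged agent, whose coordinate minus delay for good $j$ exceeds $z_\nu-d_{mj}$. This vector does not depend on $t$. If $z_\nu+t>d_{mj}$, everyone counted has positive age and is ahead of $\nu$ in line $j$.

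The function $G(\cdot,t)$ is continuous and piecewise linear on $\mathcal C$. By \eqref{eq:dH}, off finitely many hyperplanes of ties, its derivative in $z_\nu$ is
\[
G_\nu(z,t)=\begin{cases}c_\nu&\text{if }z_\nu+t<0,\\[2pt]
\sum_j\1\{z_\nu+t>d_{mj}\}\,\Delta_m\mu_j\big(b^{\nu j}(z)\big)&\text{if }z_\nu+t>0.\end{cases}
\]
We claim that, off these hyperplanes,
\begin{equation}\label{eq:cross}
G_\nu(\bar z,t)\le G_\nu(z,t')\qquad\text{whenever }z\le\bar z,\quad z_\nu=\bar z_\nu,\quad 0<t<t'.
\end{equation}
First, $b^{\nu j}(z)\le b^{\nu j}(\bar z)$, so (R1) gives $G_\nu(\bar z,t)\le G_\nu(z,t)$. Second, $G_\nu(z,t)\le G_\nu(z,t')$ is immediate from the formula unless $z_\nu+t<0<z_\nu+t'$.

In that case, let $k$ count by list all those whose coordinate exceeds $z_\nu$. Since $z_\nu<0$, the tagged agent is among them. Hence $k\ne0$ and $k_m=\ell-1+\1\{m=i\}$. Moreover $b^{\nu j}(z)\le k$ when $d_{mj}=0$, because delays are nonnegative. By (R2) and then (R1),
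\[
G_\nu(z,t)=\lambda_m(k_m+1)-\lambda_m(k_m)\le\sum_{j:\,d_{mj}=0}\Delta_m\mu_j(k)\le G_\nu(z,t').
\]
This proves \eqref{eq:cross}.

\medskip\noindent\textbf{Step 3: Comparing two ages.}
Fix $t<t'$ and $z,z'\in\mathcal C$, and let $\delta=(z'-z)\vee0$. Consider the segments $z+s\delta$ and $(z\wedge z')+s\delta$ for $s\in[0,1]$. They lie in $\mathcal C$ and end at $z\vee z'$ and $z'$ respectively. The first lies above the second, and they agree in each coordinate with $\delta_\nu>0$. For almost every pair $(z,z')$, they meet the hyperplanes of ties only finitely often. Integrating \eqref{eq:cross} along them gives
\[
G(z\vee z',t)-G(z,t)\le G(z',t')-G(z\wedge z',t').
\]
By continuity this holds for all pairs.\footnote{This is the translation submodularity that characterizes $L^\natural$-convex functions (Murota, 2003). Without delays, $H$ is the Lov\'asz extension of total capacity.} If $z$ satisfies the upper bounds for $t$ and $z'$ those for $t'$, then $z\vee z'$ satisfies those for $t$ and $z\wedge z'$ those for $t'$. Therefore
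\[
f_t(z\vee z')\,f_{t'}(z\wedge z')\ge f_t(z)\,f_{t'}(z')\qquad\text{for all }z,z'.
\]

\medskip\noindent\textbf{Step 4: The rates.}
Let $b^j(z)$ count by list the places with $z_{m\ell}-d_{mj}>-d_{ij}$, and put $\phi(z)=\Delta_i\mu_j(b^j(z))$. By (R1), $\phi$ is nonincreasing. For $t>d_{ij}$, the places counted are exactly the agents ahead of the tagged agent in line $j$, so $h_{ij}(t)=\int\phi f_t$. The Fact gives $h_{ij}(t)\le h_{ij}(t')$ for $d_{ij}<t<t'$. For $t\le d_{ij}$, we have $h_{ij}(t)=0$.

\medskip\noindent\textbf{Step 5: Lists without cutoffs.}
In general, replace $\lambda_m(r)$ by zero for all $r\ge L$. This preserves regularity and stability, and restricts the unnormalized density to states with at most $L$ agents per list. As $L\to\infty$, the unnormalized numerator and denominator of \eqref{eq:h} converge by monotone convergence. The limits are finite because $\pi(a\oplus(i,t))\le\lambda_i(k_i)\pi(a)$. Thus $h_{ij}$ is a pointwise limit of nondecreasing functions. \qed

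\subsection{Proof of Proposition~\ref{prop:two}}

Let type $m$ arrive at rate $\lambda_m$, and treat each type as both a list and a good. Take zero delays and $\mu_j(k)=\lambda_j\1\{k_m>0\text{ for some }m\sim j\}$. Let $\Psi(k)=\prod_m\lambda_m^{k_m}$ if no two compatible types are present, and $\Psi(k)=0$ otherwise. The proof of Lemma~\ref{lem:pf} applies. Here $H=\sum_j\lambda_jP_j$, where $P_j$ is the greatest age among waiting agents compatible with $j$, or zero if there are none.

Tag an agent of type $i$ and age $t>0$, and call his side the left. If other agents of type $m$ are present, let $u_m$ be the age of the oldest. Integrating out the younger ones gives the factor
\begin{equation}\label{eq:young}
\sum_{r\ge1}\frac{\lambda_m^ru_m^{r-1}}{(r-1)!}=\lambda_me^{\lambda_mu_m},
\end{equation}
and $P_m=0$. If none is present, write $e^{-\lambda_mP_m}=\int_{-\infty}^{-P_m}\lambda_me^{\lambda_mu_m}du_m$. The oldest ages are thus the positive parts of a vector $u$ with density proportional to $e^{\lambda\cdot u}$ on the set
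\[
u_m\le T_m,\qquad u_m+u_{m'}\le0\ \ (m\sim m'),\qquad u_j\le-t\ \ (j\sim i).
\]
Put $z_m=u_m-t$ on the left and $z_j=-u_j-t$ on the right. For $m$ on the left and $j$ on the right, the constraints become
\[
z_m\le T_m-t,\qquad z_j\ge-T_j-t,\qquad z_m\le z_j\ \ (m\sim j),\qquad z_j\ge0\ \ (j\sim i).
\]
The density is proportional to the exponential of a linear function of $z$ that does not depend on $t$. If $z$ is feasible for $t$ and $z'$ for $t'>t$, then $z\vee z'$ is feasible for $t$ and $z\wedge z'$ for $t'$. So the Fact applies. The tagged agent is matched with type $j\sim i$ at rate $\lambda_j\Pr(z_m<0\text{ for all }m\sim j)$, which is therefore nondecreasing in $t$. \qed

\section{Proofs of the Optimality Results}

A rule for the market of size $1$ becomes a rule for size $n$ when delays and time limits are divided by $n$. This leaves $x$ unchanged and divides $\tau$ by $n$. We therefore construct rules for $n=1$.

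\subsection{Two lemmas}

\begin{lemma}\label{lem:poly}
Fix an FCFS mechanism with eligibility graph $\sim$. Let $(u,p)\in\R^I\times\R^J$ have density $e^{\lambda\cdot u-\mu\cdot p}/Y$ on the polyhedron
\[
u_i-p_j\le d_{ij}\ \ (i\sim j),\qquad u_i\le T_i,\qquad p_j\ge0,
\]
where $Y$ is the normalizing constant. Then the positive parts of the $u_i$ are jointly distributed as the oldest ages on the lists, and
\[
\tau_i=\frac1{\lambda_i}+\E u_i,\qquad x_{i0}=\frac{\partial\log Y}{\partial T_i},\qquad x_{ij}=\frac{\partial\log Y}{\partial d_{ij}}\quad\text{if }i\sim j\text{ and }d_{ij}>0 .
\]
\end{lemma}

\begin{proof}
Let $u_i$ be the oldest age on a nonempty list $i$. Then $H=\sum_j\mu_jP_j$, where $P_j$ is the largest of $0$ and the numbers $u_i-d_{ij}$ with $i\sim j$. A nonempty list contributes the factor \eqref{eq:young}. An empty list contributes $1=\int_{-\infty}^0\lambda_ie^{\lambda_iu_i}du_i$, and such a negative $u_i$ affects no $P_j$. Finally, $e^{-\mu_jP_j}=\int_{P_j}^\infty\mu_je^{-\mu_jp_j}dp_j$. This gives the representation and shows that $Z=Y\prod_i\lambda_i\prod_j\mu_j$.

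Now differentiate $Z=\int\prod_i\lambda_i^{k_i}e^{-H}da$. First, $\lambda_i\,\partial\log Z/\partial\lambda_i=\E k_i$, which equals $\lambda_i\tau_i$ by Little's law. Second, $\partial\log Z/\partial T_i=\int\pi(a\oplus(i,T_i))\,da$, which is the dismissal rate and is continuous in the time limits. Third, $H$ is Lipschitz in $d_{ij}$. At almost every state its derivative is $-\mu_j$ if an agent on list $i$ heads line $j$, and zero otherwise. Dominated convergence gives $\partial\log Z/\partial d_{ij}=x_{ij}$.
\end{proof}

\begin{lemma}\label{lem:cross}
Fix any mechanism and a set $J'\subseteq J$. Let $Q$ be the number of waiting agents, $\sigma_k=\Pr(Q=k)$ and $\sigma_{-1}=0$. Let $n\omega_k$ be the long-run rate at which units in $J'$ are discarded while $Q=k$. Then
\[
\mu(J')\,\sigma_k\le\lambda(I)\,\sigma_{k-1}+\omega_k\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
Poisson arrivals see time averages, so units in $J'$ are assigned while $Q=k$ at rate $n(\mu(J')\sigma_k-\omega_k)$. This rate is zero for $k=0$. For $k\ge1$, each such assignment moves the process from $\{Q\ge k\}$ to $\{Q<k\}$. The opposite move requires an agent to arrive when $Q=k-1$. In steady state the two moves are equally frequent.
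\end{proof}

\subsection{Proof of Proposition~\ref{prop:impl}}

We fit the rates by optimizing a normalizing constant, a device familiar from exponential families and used for scheduling by Jiang and Walrand (2010).

\medskip\noindent\textbf{Step 1: Choice of parameters.}
Form a graph on $I\cup J\cup\{0\}$ whose edge set $\mathcal E$ consists of all pairs $ij$, $i0$ and $0j$. The interior allocation $x$ is a positive vector in $\R^{\mathcal E}$. For $w=(u,p)$, put
\[
(Aw)_{ij}=u_i-p_j,\qquad(Aw)_{i0}=u_i,\qquad(Aw)_{0j}=-p_j ,
\]
so that $x\cdot Aw=\lambda\cdot u-\mu\cdot p$. For $b\in\R^{\mathcal E}$, let $s=b-Aw$ be the vector of slacks, and define
\[
Y(b)=\int_{s\ge0}e^{x\cdot Aw}\,dw,\qquad\Phi(b)=e^{-x\cdot b}\,Y(b)=\int_{s\ge0}e^{-x\cdot s}\,dw .
\]
The function $\Phi$ is finite, positive and continuous. It is unchanged when a vector in the range of $A$ is added to $b$. To maximize it, we may therefore take $b_{i0}=b_{0j}=0$. Then $b_{ij}=s_{ij}-s_{i0}-s_{0j}$, so $\sum_es_e\ge\|b\|_\infty$ on the domain of integration, and
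\[
\Phi(b)\le e^{-\|b\|_\infty\min_ex_e/2}\prod_i\frac2{x_{i0}}\prod_j\frac2{x_{0j}} .
\]
Hence $\Phi$ has a global maximizer $b$. Let $w$ have density $e^{x\cdot Aw}/Y(b)$ on $\{s\ge0\}$. Write $\1_e$ for the unit vector of edge $e$. By maximality, for all $r\ge0$,
\begin{equation}\label{eq:tail}
\Pr(s_e\ge r)=\frac{Y(b-r\1_e)}{Y(b)}=e^{-x_er}\,\frac{\Phi(b-r\1_e)}{\Phi(b)}\le e^{-x_er}.
\end{equation}

\medskip\noindent\textbf{Step 2: The mechanism.}
Choose any numbers $\delta_i>0$. Add a vector in the range of $A$ to $b$ so that every $b_{0j}=0$ and, for each $i$, the smallest $b_e$ over edges at $i$ is $\delta_i$. The new $b$ still maximizes $\Phi$, and the law of $s$ is unchanged. Make every list eligible for every good, and set $d_{ij}=b_{ij}$ and $T_i=b_{i0}$. By Lemma~\ref{lem:poly} and the first-order condition for $\log Y(b)-x\cdot b$, this mechanism has allocation $x$.

Since $u_i=T_i-s_{i0}$, its waits are $\tau_i=\delta_i+\tau_i^\circ$, where $\tau_i^\circ$ does not depend on $\delta$. The edge at $i$ with $b_e=\delta_i$ gives either $u_i\le\delta_i$ or $u_i\le\delta_i+p_j$ for one fixed $j$. As $p_j=s_{0j}$,
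\[
\tau_i^\circ\le1/\lambda_i+\max_j\E s_{0j}.
\]
Every vector of waits strictly above these bounds is obtained by a choice of $\delta$. By \eqref{eq:tail}, $\E s_{0j}\le1/\omega$, where $\omega=\omega(x)$. This proves the first claim in (a).

\medskip\noindent\textbf{Step 3: Generic markets.}
Let $\eta>0$ be the least value of $|\lambda(I')-\mu(J')|$ over sets that are not both empty. Put $g=\eta/|\mathcal E|$ and $N=|I|+|J|$. The difference $\lambda(I')-\mu(J')$ is a signed sum of the $x_e$ over edges with exactly one end in $I'\cup J'$. So one of these edges has $x_e\ge g$. It follows that each $j$ is joined to $0$ by a path $\mathcal P$ of at most $N$ edges, all with $x_e\ge g$.

Summing along the path gives $s_{0j}=\kappa+\sum_{e\in\mathcal P}\pm s_e$ for a constant $\kappa$. By \eqref{eq:tail}, $\E s_{0j}\le\kappa+N/g$. By \eqref{eq:tail} and a union bound,
\[
1-e^{-\omega N/g}\le\Pr\big(s_{0j}<N/g\big)\le\Pr\Big(\sum_{e\in\mathcal P}s_e>\kappa-N/g\Big)\le Ne^{1-g\kappa/N}.
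\]
Since $1/(1-e^{-y})\le1+1/y$ for $y>0$, we conclude that
\[
\E s_{0j}\le\frac Ng\Big[2+\log N+\log\Big(1+\frac g{N\omega}\Big)\Big].
\]
This proves the second claim in (a).

\medskip\noindent\textbf{Step 4: The lower bound.}
Apply Lemma~\ref{lem:cross} with $J'=\{j\}$, and let $\rho=\lambda(I)/\mu_j$. Since $\omega_k\le x_{0j}$, induction gives $\sigma_k\le(1+\rho)^kx_{0j}/\mu_j$. By Little's law, $\bar Q:=\E Q=n\sum_i\lambda_i\tau_i$. By Markov's inequality,
\[
\tfrac12\le\Pr(Q\le2\bar Q)\le(2\bar Q+1)(1+\rho)^{2\bar Q}\,x_{0j}/\mu_j .
\]
Taking logarithms proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Let $(x^*,\tau^*)$ solve $[P']$. Define a pooling outcome by $x^0_{ij}=\theta\lambda_i$ and $\tau_i^0=t_0$. Choose $\theta>0$ so small that $x^0$ is interior. Then choose $t_0>0$ so small that $\theta\sum_jv_{ij}\ge C_it_0$ for all $i$. Every type gets the same lottery and the same wait, so \eqref{IC} holds.

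For $\epsilon\in(0,1/2)$, let $(x,\tau)=(1-\epsilon)(x^*,\tau^*)+\epsilon(x^0,\tau^0)$. This outcome satisfies \eqref{IC}, is interior, and has value $\bar W-O(\epsilon)$. Moreover,
\[
\omega(x)\ge\epsilon\,\omega(x^0),\qquad\tau_i\ge\epsilon t_0+\tau_i^*/2 .
\]
For large $n$, the hypothesis of Proposition~\ref{prop:impl}(a) holds with the following choices. In case (i), take $\epsilon=M'/\sqrt n$, and in case (ii), take $\epsilon=M'\log n/n$. In case (iii), take $\epsilon=e^{-n/M'}$, starting from a solution with all $\tau_i^*>0$. Here $M'$ is a sufficiently large constant. So an FCFS mechanism has outcome exactly $(x,\tau)$. By Corollary~\ref{cor:ic}, it is dynamically incentive compatible.

For the last claim, take one type and one good, with $W=Vx-C\lambda\tau$. If $\lambda=\mu$, then $\bar W=V\mu$, and Theorem~\ref{thm:sharp} gives a gap of order $1/\sqrt n$. If $\lambda>\mu$, the market is generic and again $\bar W=V\mu$. By Proposition~\ref{prop:impl}(b), a mechanism that discards at rate $n\omega$ loses at least
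\[
V\omega+\frac Cn\Big[M^{-1}\log(2+1/\omega)-1\Big].
\]
Considering $\omega\ge n^{-1/2}$ and $\omega<n^{-1/2}$ separately shows that this is at least of order $\log n/n$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\textbf{Step 1: An upper bound for all mechanisms.}
Let $\chi=\bar\lambda-\sum_{i\sim j}x_{ij}$. Lemma~\ref{lem:cross} with $J'=J$ gives $\sigma_k\le\sum_{r\le k}\omega_r/\bar\lambda\le\chi/\bar\lambda$. In particular $\chi>0$, and
\[
\bar Q=\sum_{k\ge1}\Pr(Q\ge k)\ge\sum_{k\ge1}\max\{1-k\chi/\bar\lambda,0\}\ge\frac{\bar\lambda}{2\chi}-1 .
\]
Since $W=B(\bar\lambda-\chi)-\alpha C\bar Q/n$, minimizing the loss over $\chi$ gives
\[
W\le B\bar\lambda-\sqrt{2\alpha BC\bar\lambda/n}+\alpha C/n .
\]
Summing the participation constraints gives $C\bar Q/n\le V\bar\lambda$. Hence $\chi\ge C/(2Vn)-O(n^{-2})$, which is the required bound for $\alpha=0$.

\medskip\noindent\textbf{Step 2: Plain FCFS with time limit $T$.}
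Take $n=1$ and use Lemma~\ref{lem:poly}. Fix a list $i_0$, and write $(u,p)=(\tilde u,\tilde p)+\zeta(1,\dots,1)$ with $\tilde u_{i_0}=0$. By balance, the exponent does not depend on $\zeta$, and
\[
\mu\cdot\tilde p-\lambda\cdot\tilde u=\int_\R\Big[\mu(\{j:\tilde p_j>r\})-\lambda(\{i:\tilde u_i>r\})\Big]dr .
\]
Restrict attention to the cone where $\tilde u_i\le\tilde p_j$ for $i\sim j$. Call the two sets in the integrand $J'$ and $I'$, so that $J'\supseteq J(I')$. Let $r$ lie strictly between the smallest and largest coordinates. Then $I'\ne I$, since $J(I)=J$, and the two sets are not both empty. By pooling, the integrand is at least a positive constant. Outside this interval it vanishes. So $e^{\lambda\cdot\tilde u-\mu\cdot\tilde p}$ decays exponentially on the cone. Let $\mathbb P_0$ be the corresponding probability measure, which does not depend on $T$, and let $\E_0$ be its expectation.

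Put $D=\max_i\tilde u_i-\min_j\tilde p_j$. The variable $\zeta$ ranges over $[-\min_j\tilde p_j,\ T-\max_i\tilde u_i]$, an interval of length $(T-D)_+$. So $Y$ is a constant multiple of $\E_0(T-D)_+$, and as $T\to\infty$,
\begin{equation}\label{eq:loss}
\chi=\sum_ix_{i0}=\frac{d\log Y}{dT}\le\frac1{T-\E_0D}=\frac1T+O(T^{-2}).
\end{equation}
The law of $(\tilde u,\tilde p)$ has density $(T-D)_+/\E_0(T-D)_+$ with respect to $\mathbb P_0$. This density tends to one, and is at most $2(1+|D|)$ for large $T$. Given $(\tilde u,\tilde p)$, the variable $\zeta$ is uniform on its interval. Hence
\begin{equation}\label{eq:wait}
\tau_i=1/\lambda_i+\E u_i=T/2+O(1).
\end{equation}
For the same reasons, for each $m\sim j$,
\begin{equation}\label{eq:pos}
x_{mj}\longrightarrow\mu_j\,\mathbb P_0\big(\tilde u_m>\tilde u_{m'}\text{ for all }m'\sim j,\ m'\ne m\big)>0 .
\end{equation}
The limit is positive because the event contains a nonempty open subset of the cone.

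\medskip\noindent\textbf{Step 3: The time limit.}
In the market of size $n$, use the limit $T/n$. If $\alpha>0$, take $T=\sqrt{2Bn/(\alpha C\bar\lambda)}$. If $\alpha=0$, take $T=2Vn/C-M'$ for a constant $M'$. By \eqref{eq:loss} and \eqref{eq:wait}, the value meets the bound of Step 1 up to the stated error. A truthful agent of type $i$ who never quits obtains
\[
V\Big(1-\frac{x_{i0}}{\lambda_i}\Big)-\frac Cn\Big(\frac T2+O(1)\Big).
\]
If $\alpha>0$, this tends to $V$. If $\alpha=0$, it is at least $(CM'/2-O(1))/n$ for large $n$, where the $O(1)$ term does not depend on $M'$. So it is nonnegative once $M'$ is large enough.

\medskip\noindent\textbf{Step 4: Truthful reporting.}
Suppose that type $i$ reports $m$ and never quits. Under plain FCFS, the stream of units not taken by older agents does not depend on his report. He receives the first such unit in his reported set, if one comes before the time limit. If $J(\{m\})\subseteq J(\{i\})$, truthful reporting is therefore at least as good on every sample path.

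Otherwise, by \eqref{eq:pos}, the false report gives him a worthless good with probability bounded away from zero. A truthful report gives him a suitable good with probability tending to one. By \eqref{eq:wait}, the expected waits differ by $O(1/n)$. So \eqref{IC} holds for large $n$, and Corollary~\ref{cor:ic} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:nec}}

Put $\bar\tau=1/(\mu-\bar\lambda)$. Under FCFS the wait on every list is exponential with mean $\bar\tau$, so FCFS is quit-proof.

Conversely, fix a quit-proof rule and let $\tau_i=\E X_i$. The total queue length is that of an $M/M/1$ queue, so Little's law gives $\sum_i\lambda_i\tau_i=\bar\lambda\bar\tau$. Taking $V/C=\tau_i$ in the definition gives
\begin{equation}\label{eq:nbue}
\E(X_i-t)_+\le\tau_i\Pr(X_i>t)\qquad\text{for all }t\ge0 .
\end{equation}
The left side is at least $\tau_i-t$, so $\Pr(X_i\le t)\le t/\tau_i$. On the other hand, an entrant finds the system empty with probability $1-\bar\lambda/\mu$. He is then served if the next event is the arrival of a unit. Thus $\Pr(X_i\le t)\ge(\mu-\bar\lambda)t+o(t)$ as $t\to0$. It follows that $\tau_i\le\bar\tau$ for every $i$, and hence that $\tau_i=\bar\tau$ for every $i$.

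Integrating \eqref{eq:nbue} over $t$ now gives $\E X_i^2\le2\bar\tau^2$. So the mean squared wait over all agents is at most its value under FCFS.

We finish with the argument of Kingman (1962). The arrival dates $a_1<\dots<a_r$ and service dates $s_1<\dots<s_r$ in a busy period do not depend on the rule. The rule only selects a permutation $\varphi$ that pairs them. By the rearrangement inequality, $\sum_\ell(s_{\varphi(\ell)}-a_\ell)^2$ is uniquely minimized by the identity. The mean squared wait is the expectation of this sum divided by the expected number of agents in a busy period. It therefore exceeds its FCFS value unless $\varphi$ is almost surely the identity. \qed

\end{document}
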